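\documentclass[a4paper,UKenglish]{lipics-v2018}

\newcommand{\subw}{\mathit{subw}}
\newcommand{\ssubw}{\mathtt{sem}\mbox{-}\mathit{subw}}
\newcommand{\Core}{\mathit{Core}}
\newcommand{\DB}{\mathbf{D}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\mk}{\mathit{mark}}
\newcommand{\nm}{\mathit{name}}

\title{Conjunctive Queries of Bounded Semantic Submodular Width Cannot Be Evaluated in Polynomial Time under an NTRU Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Semantic Submodular Width and Polynomial Time}

\subjclass{H.2.4 Systems - Query processing}
\keywords{Conjunctive queries; constraint satisfaction problems; semantic width; submodular width; cores; fixed-parameter tractability; NTRU}

\nolinenumbers

\begin{document}
\hideLIPIcs
\maketitle

\begin{abstract}
Which classes of Conjunctive Queries (CQs), or equivalently of Constraint Satisfaction Problems, are tractable? For bounded arity, and under standard assumptions, the answer is bounded semantic treewidth, whether tractable means polynomial time or fixed-parameter tractable (FPT). For unbounded arity, the FPT classes are those of bounded semantic submodular width. The FPT algorithm starts by computing the core of the query, and it has remained open whether polynomial time suffices for these classes.

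We show that it does not, under a cryptographic assumption. A polynomial-time algorithm for evaluating Boolean CQs of semantic submodular width at most $18$, or for computing their cores, would recover ternary NTRU keys of dimension $n$ from invertible public keys in worst-case time $2^{O(n/\log n)}$. Here $n$ is a power of two and the modulus lies between $27n$ and $n^2$. The fastest attack that we know of is heuristic and takes time $2^{O(n/\log\log n)}$. If no attack of the former speed exists, then there is a class of CQs whose evaluation is FPT but not possible in polynomial time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two conjunctive queries (CQs) can ask the same question and yet differ greatly in structure. Gottlob, Lanzinger and Pichler~\cite{glp} therefore proposed to measure a query by its \emph{semantic width}, the least width of any equivalent query. Extending work of Barcel\'o et al.~\cite{bpr}, they proved that the core attains this minimum for fractional hypertree width, adaptive width and submodular width. As cores are NP-hard to compute~\cite{cm}, they closed with two prospects: computing the core efficiently under structural restrictions, and profiting from a small semantic width without knowing the core.

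For some widths, knowing the core is indeed unnecessary. Pebble games evaluate queries in polynomial time if their cores have bounded treewidth~\cite{dkv} or bounded generalized hypertree width~\cite{cd}. For recursively enumerable classes of bounded arity, Grohe~\cite{grohe} showed that no other class is even fixed-parameter tractable, unless FPT${}={}$W[1]. So the two notions of tractability coincide there. Lanzinger~\cite{lanzinger} recently established the same coincidence for several families of unbounded arity.

Without a bound on the arity, only the parameterized side is understood in general. Building on Marx~\cite{marx13}, Chen et al.~\cite{cglp} showed that, under the Exponential Time Hypothesis (ETH), a recursively enumerable class of CQs is FPT exactly if its semantic submodular width is bounded. They left the polynomial-time classes open. The natural guess is that these are the same classes again. We refute this guess under an assumption on the NTRU cryptosystem~\cite{hps}.

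\medskip\noindent
\textbf{Main Result} (Theorem~\ref{thm:main} and Corollary~\ref{cor:main})\textbf{.}
\emph{Suppose that Boolean CQs of semantic submodular width at most $18$ can be evaluated in polynomial time, or that their cores can be computed in polynomial time. Then the key of every ternary NTRU instance of dimension $n$, in the sense of Definition~\ref{def:ntru}, can be found in time $2^{O(n/\log n)}$.}
\medskip

To our knowledge, this is the first evidence that FPT and polynomial time differ for a class of CQs over explicitly listed relations. Such a difference was known for the more succinct existential positive queries~\cite{chen}. Our assumption is a worst-case one, but it is not known to follow from ETH. The result concerns semantic submodular width, and hence also semantic adaptive width. It gives no lower bound for bounded semantic fractional hypertree width, or for queries whose own hypergraphs have bounded submodular width.

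The proof uses the fact that an NTRU key certifies its own uniqueness. Whoever knows the key can refute a claimed second key while remembering only one short fingerprint for each of about $\sqrt n$ blocks of the true key. Our query spells out this refutation for all possible values of each block. The true key defines an endomorphism that folds away everything belonging to wrong values. What remains must pass on about $\sqrt n$ facts in parallel. The main technical step is a gadget, the \emph{cable}, that does so within constant submodular width and can be built without knowing the key.

Several ingredients come from earlier work. The cable is shaped after the hypergraphs with which Marx~\cite{marx11} separated adaptive width from fractional hypertree width. The fingerprints combine Freivalds' test~\cite{freivalds} with the matrix arrangement behind the Merlin--Arthur protocol for inner products of Aaronson and Wigderson~\cite{aw}. The endomorphism comes from an autarky in the sense of Monien and Speckenmeyer~\cite{ms}. Deriving hardness from a cryptographic fact that has a simple proof goes back to Kraj\'i\v{c}ek and Pudl\'ak~\cite{kp}; see~\cite{acg} for a version based on lattices.

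Section~\ref{sec:prelim} fixes notation and the NTRU problem. Section~\ref{sec:systems} turns partial assignments into bounds on semantic width. Cables are introduced in Section~\ref{sec:cables} and assembled in Section~\ref{sec:query}. We bound the width and obtain the reduction in Section~\ref{sec:width}, and draw the consequences in Section~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

All CQs in this paper are Boolean and free of constants, and we identify a query with its set of atoms. A query $Q$ is \emph{true} on a database $\DB$ if there is a homomorphism from $Q$ to $\DB$. In the evaluation problem, the schema, the query and the explicitly listed tuples of the database are all part of the input. Two CQs are equivalent iff there are homomorphisms in both directions, and $\Core(Q)$ is a smallest subquery equivalent to $Q$~\cite{cm}. The \emph{hypergraph} of a query has the variables as vertices and the variable sets of the atoms as edges.

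A \emph{tree decomposition} of a hypergraph $H$ is a tree whose nodes carry sets of vertices, the \emph{bags}. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must be connected. Call $b\colon 2^{V(H)}\to\mathbb{R}_{\ge0}$ \emph{admissible} if it is monotone and submodular, $b(\emptyset)=0$, and $b$ is at most $1$ on every edge. For such $b$ we write $b(X\mid X')=b(X\cup X')-b(X')$. This quantity does not increase when $X'$ grows. The \emph{submodular width} $\subw(H)$ is the least $k$ such that, for each admissible $b$, some tree decomposition has $b(B)\le k$ for all its bags $B$~\cite{marx13}. The empty hypergraph has width $0$.

We write $\ssubw(Q)$ for the least submodular width of a query equivalent to $Q$. It equals $\subw(\Core(Q))$~\cite{glp}. For fixed $k$, queries with $\ssubw(Q)\le k$ can be evaluated in time $f(|Q|)\cdot|\DB|^{O(1)}$ for a computable $f$~\cite{marx13,cglp}. This upper bound needs no assumption.

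We now turn to NTRU. Let $R=\ZZ[X]/(X^n+1)$. We identify $u\in R$ with its vector of coefficients $u_c$, where $0\le c<n$. For odd $p$, an integer is \emph{small} if its absolute value is less than $p/2$. An element of $R$ is small if all its coefficients are.

\begin{definition}
\label{def:ntru}
An \emph{NTRU instance} consists of a power of two $n$, an odd $p$ with $3\le p\le n^{1/8}$, a modulus $q$ with $p^3n\le q\le n^2$, and $h\in R/qR$. It is promised to have a \emph{key}, that is, a small $s\in R$ such that
\[ hs\equiv 1+pe \pmod q \qquad\text{for some small } e\in R. \]
The instance is \emph{ternary} if $p=3$.
\end{definition}

In NTRU with private keys of the form $1+pe$~\cite{hps,hs}, the public key is $s/(1+pe)$ up to a known factor, and $h$ is its inverse. So finding $s$ is key recovery for invertible public keys. For the ternary case, the asymptotically fastest attack we are aware of is the heuristic $2^{O(n/\log\log n)}$ algorithm of Kirchner and Fouque~\cite{kf}. Our moduli stay below the overstretched regime, which is estimated to begin near $n^{2.48}$~\cite{dvw}.

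The following fact is the usual correctness argument for NTRU decryption.

\begin{lemma}
\label{lem:wrap}
Let $s,s',e,e'$ be small. If $((1+pe')s)_c\equiv((1+pe)s')_c \pmod q$, then $s_c=s'_c$. In particular, the key of an instance is unique.
\end{lemma}
\begin{proof}
Both sides are integers of absolute value less than $p/2+p^3n/4\le q/2$, so they are equal. Reducing modulo $p$ gives $s_c=s'_c$. For two keys $s$ and $s'$, both sides are congruent to $(hss')_c$, for every $c$.
\end{proof}

Logarithms are binary. We assume throughout that $n$ is sufficiently large and put
\[
L=\frac{n\log p}{\log n},\quad
\beta=2^{\lceil(\log n)/2\rceil},\quad
r=\frac n\beta,\quad
j=2^{\lfloor(\log n)/8\rfloor},\quad
\lambda=\Big\lfloor\frac{\log n}4\Big\rfloor,\quad
d=\Big\lceil\frac{\beta\lceil\log p\rceil}{\lambda}\Big\rceil .
\]
Then $j$ divides $\beta$, $\lambda\le j$, $d=O(\sqrt n)$ and $rd=O(L)$. A quantity is \emph{moderate} if it is $2^{O(L)}$. Note that $2^{O(n^{7/8}\log n)}$ is moderate.

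We split the $n$ positions in two ways: into $r$ consecutive \emph{blocks} of length $\beta$, and into $t=\log n$ consecutive \emph{segments} of length at most $\lceil n/t\rceil$. Block $x$ of a vector $u$ is written $u_{[x]}$. The set of vectors of $\beta$ small integers is $\Sigma$.

\section{Partial Assignments and Semantic Width}
\label{sec:systems}

We have to build a query with a narrow retract without knowing that retract. This section gives a general way to do so. The values of a constraint system become additional query variables, and each constraint contributes one atom for each of its permitted partial assignments.

\begin{definition}
A \emph{system} consists of a finite set $V$ of variables, each with a finite domain, and a list of constraints. A \emph{constraint} $(S,\mathcal R)$ has a non-empty ordered \emph{scope} $S\subseteq V$ and a set $\mathcal R$ of partial assignments of $S$ that contains the empty assignment. Every variable has a unary constraint that permits everything; we leave these implicit. A \emph{solution} is a total assignment whose restriction to $S$ lies in $\mathcal R$ for every constraint.
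\end{definition}

Assignments always respect the domains. Let $\alpha$ be a partial assignment of $S$ and $\kappa$ one of $V$. We write $\alpha\triangleright\kappa$ for the partial assignment of $S$ that follows $\alpha$ where $\alpha$ is defined, and $\kappa$ elsewhere. We say that $\kappa$ \emph{stabilizes} a set $\mathcal R$ if $\alpha\triangleright\kappa\in\mathcal R$ for all $\alpha\in\mathcal R$. It stabilizes a system if it stabilizes the set $\mathcal R$ of every constraint. The \emph{trace} of a scope consists of its variables that $\kappa$ leaves unassigned. The non-empty traces form a hypergraph $H_\kappa$.

Let $K$ be the union of the domains, taken to be disjoint from $V$. The \emph{query $Q$ of the system} has the variables $V\cup K$. Each constraint $(S,\mathcal R)$ gets its own relation symbol $C$, with the atoms $C(S^\alpha)$ for $\alpha\in\mathcal R$. Here $S^\alpha$ is the tuple $S$ with every $v$ assigned by $\alpha$ replaced by $\alpha(v)$. One more atom, with its own symbol, lists all of $K$. The \emph{database $\DB$ of the system} has universe $K$ and consists of the atoms of $Q$ that contain no element of $V$.

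\begin{lemma}
\label{lem:system}
Let $\kappa$ stabilize a system with query $Q$ and database $\DB$.
\begin{enumerate}
\item If $Q$ is true on $\DB$, then the system has a solution.
\item If $\kappa$ is total, then $Q$ is true on $\DB$.
\item $\ssubw(Q)\le\subw(H_\kappa)+1$.
\item $Q$ is true on $\DB$ iff $\Core(Q)$ has exactly $|K|$ variables.
\end{enumerate}
\end{lemma}
\begin{proof}
A homomorphism into $\DB$ maps each atom $C(S^\emptyset)$ to some $C(S^\alpha)$ with $\alpha\in\mathcal R$ total. Its restriction to $V$ is thus a solution, which proves the first claim.

Extend $\kappa$ by the identity to a map $\psi$ on $V\cup K$. It sends $C(S^\alpha)$ to $C(S^{\alpha\triangleright\kappa})$ and fixes the atom listing $K$. So $\psi$ is an endomorphism, and $\psi(Q)$ is equivalent to $Q$. If $\kappa$ is total, then $\psi$ maps into $\DB$, which is the second claim.

For the third, let $b$ be admissible for the hypergraph of $\psi(Q)$. The trace of $S$ is contained in the atom $\psi(C(S^\emptyset))$, so the restriction of $b$ is admissible for $H_\kappa$. Take a best tree decomposition of $H_\kappa$ for this restriction and add $K$ to all bags. Every atom of $\psi(Q)$ has its variables in the union of $K$ and at most one trace, so we obtain a tree decomposition of $\psi(Q)$. The value of each bag grows by at most $b(K)\le1$.

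Finally, every subquery equivalent to $Q$ contains the atom listing $K$. The core therefore has exactly $|K|$ variables iff $Q$ maps into those of its atoms that avoid $V$.
\end{proof}

Most of our constraints come from \emph{clauses}, i.e., disjunctions of literals $v=k$ and $v\ne k$. We often write them as implications. A partial assignment \emph{satisfies} a clause if it makes one of the literals true. It \emph{respects} the clause if it satisfies it or assigns none of its variables.

Let $\Omega$ be a set of partial assignments of the variables of a clause, including the empty one. The \emph{constraint of the clause over $\Omega$} permits the empty assignment and those members of $\Omega$ that satisfy the clause. Unless stated otherwise, $\Omega$ contains all partial assignments. A solution of a system satisfies all of its clauses.

\begin{lemma}
\label{lem:clause}
If $\kappa$ respects a clause and stabilizes $\Omega$, then it stabilizes the constraint of the clause over $\Omega$.
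\end{lemma}
\begin{proof}
If $\alpha$ satisfies the clause, then so does $\alpha\triangleright\kappa$. If $\alpha$ is empty, then $\alpha\triangleright\kappa$ is empty or satisfies the clause. In both cases $\alpha\triangleright\kappa\in\Omega$.
\end{proof}

\section{Fingerprints and Cables}
\label{sec:cables}

Let $U=\ZZ_q^\beta$, and let $\hat u$ denote a vector $u$ of length $\beta$ arranged as a $j\times(\beta/j)$ matrix. The \emph{fingerprint} of $u\in U$ under $a\in\Sigma$ is
\[ \Phi(u,a)=\hat u\,\hat a^{\top}\in\ZZ_q^{j\times j}. \]
It is additive in $u$, and its diagonal sums to the inner product $\langle u,a\rangle$. We use it because a claimed fingerprint can be tested with very little knowledge of $a$.

Fix an injective encoding of each $a\in\Sigma$ by $d$ strings $a^{(1)},\dots,a^{(d)}\in\{0,1\}^\lambda$. Put $Y=\{1,\dots,d\}\times\{0,1\}^\lambda$ and $\mk(a)=\{(k,a^{(k)})\mid 1\le k\le d\}$. Then $|Y|=O(n^{3/4})$, and $\mk(a')\subseteq\mk(a)$ only if $a'=a$. Let $Z$ be the disjoint union of $Y$, $U$ and one more element $\star$. For $M\in\ZZ_q^{j\times j}$ define
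\[ F_M(a)=\{\star\}\cup(Y\setminus\mk(a))\cup\{u\in U\mid\Phi(u,a)\ne M\}. \]

We cover this set by \emph{pieces} that have short names. For $y\in\{0,1\}^j$ and $\xi\in\{0,1\}^\lambda$, let $y\cdot\xi$ be the inner product modulo $2$ of $\xi$ with the first $\lambda$ bits of $y$. A \emph{name} is a pair $\nu=(\nu',\nu'')\in\{0,1\}^d\times\ZZ_q^{\beta/j}$. We set
\begin{align*}
P_M(y,\nu)&=\{\star\}\cup\{(k,\xi)\in Y\mid y\cdot\xi\ne\nu'_k\}\cup\{u\in U\mid\hat u\,\nu''\ne My\},\\
\nm(a,y)&=\big((y\cdot a^{(k)})_{1\le k\le d},\ \hat a^{\top}y\big).
\end{align*}

\begin{lemma}
\label{lem:pieces}
Each piece $P_M(y,\nm(a,y))$ is a subset of $F_M(a)$. Every element of $F_M(a)$ lies in this piece for at least half of all $y\in\{0,1\}^j$.
\end{lemma}
\begin{proof}
The piece contains $(k,\xi)$ iff $y\cdot(\xi\oplus a^{(k)})\ne0$, and it contains $u$ iff $(\Phi(u,a)-M)y\ne0$. In both cases we evaluate a linear map at $y$, and the map is non-zero exactly if the element lies in $F_M(a)$. A non-zero map is non-zero on some unit vector. It then cannot vanish on two vectors that differ only in that position.
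\end{proof}

We now define the \emph{cable} for given matrices $M_1,\dots,M_r$. It is a system with Boolean variables, arranged in \emph{rows} $x=1,\dots,r$ along the interval $[0,1]$. We abbreviate $F_x=F_{M_x}$ and $P_x=P_{M_x}$.

The \emph{points} of row $x$ are the multiples of $2^{-j(x-1)}$ in $[0,1]$. An \emph{address} is a sequence $\omega=(y_1,\nu_1)\cdots(y_k,\nu_k)$ of length $0\le k\le r$, with $y_i\in\{0,1\}^j$ and names $\nu_i$. Its \emph{interval} has length $2^{-jk}$ and starts at the number with binary expansion $0.y_1\cdots y_k$. Row $x$ has the following variables:
\begin{itemize}
\item $T_{x,a}[\theta]$, for every $a\in\Sigma$ and every point $\theta$ of the row;
\item $z[\omega]$, for every $z\in Z$ and every address $\omega$ of length $x-1$.
\end{itemize}
For $X\subseteq Z$ let $X[\omega]=\{z[\omega]\mid z\in X\}$, and let $X[\omega]=0$ say that all of these variables are $0$. A \emph{port} is a family of Boolean variables $(T_{x,a})$ indexed by rows $x$ and $a\in\Sigma$. The cable leads from the port $(T_{x,a}[0])$ to the port $(T_{x,a}[1])$.

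The cable has the clause $\star[\varepsilon]=0$ for the empty address $\varepsilon$. For every row $x$, every $a\in\Sigma$ and every address $\omega$ of length $x-1$ with interval $[\theta,\theta']$, it has the clauses
\begin{align}
T_{x,a}[\theta]=0\ \land\ \star[\omega]=0\ &\Rightarrow\ z[\omega]=0, \tag{C1}\\
F_x(a)[\omega]=0\ &\Rightarrow\ T_{x,a}[\theta']=0, \tag{C2}\\
\big((Y\setminus\mk(a))\cup P_x(y,\nu)\big)[\omega]=0\ &\Rightarrow\ \star[\omega(y,\nu)]=0. \tag{C3}
\end{align}
Here (C1) is present for all $z\in F_x(a)\setminus\{\star\}$. Clause (C3) is present if $x<r$, for all $y$ and with $\nu=\nm(a,y)$.

In addition there are \emph{guards}, which are scopes without a clause. Their only purpose is to reduce the width. Every address $\omega$ of length less than $r$ has the \emph{short guard} $Z[\omega]$. Every address $(y_1,\nu_1)\cdots(y_r,\nu_r)$ has the \emph{long guard}
\[ \bigcup_{x=1}^r P_x(y_x,\nu_x)\big[(y_1,\nu_1)\cdots(y_{x-1},\nu_{x-1})\big]. \]

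We cannot afford all assignments of the large scopes. Call a partial assignment $\alpha$ of a scope $S$ \emph{sparse} if it has the following properties.
\begin{enumerate}
\item It is total, or it uses only the value $1$.
\item In each set $S\cap U[\omega]$, it gives the value $1$ to all variables or to none. If $\alpha$ is total, then exactly one is also allowed.
\item If $S$ is a long guard and a variable has the value $1$, then so have all variables of $S$ in later rows.
\end{enumerate}
The clauses (C2) and (C3) are taken over the sparse assignments, and a guard permits exactly the sparse assignments. This completes the definition of the cable.

\begin{lemma}
\label{lem:size}
A cable can be constructed in moderate time.
\end{lemma}
\begin{proof}
There are at most $(r+1)(2^{j+d}q^{\beta/j})^r$ addresses. This is moderate because $rd=O(L)$ and $rj+(n/j)\log q=O(n^{7/8}\log n)$. The sizes of $\Sigma$ and $Z$ and the number of points are moderate too.

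A sparse assignment is determined by its set of ones and by whether it is total. The scopes of (C2), (C3) and the short guards meet at most one set $U[\omega]$ and have at most $|Y|+2$ other variables. In a long guard, only the first row that contains a one leaves any choice. So each scope has at most $2(r+1)2^{|Y|+2}(|U|+2)$ sparse assignments, and they are easily listed. All other scopes have at most three variables.
\end{proof}

The next lemma says that a cable passes zeros from its first port to its second.

\begin{lemma}
\label{lem:transmit}
Let $a_1,\dots,a_k\in\Sigma$ with $k\le r$. If a solution of a cable has $T_{x,a_x}[0]=0$ for all $x\le k$, then it has $T_{x,a_x}[1]=0$ for all $x\le k$.
\end{lemma}
\begin{proof}
Call an address \emph{correct} if $\nu_i=\nm(a_i,y_i)$ for all its entries. For $x\le k$, each interval between consecutive points of row $x$ belongs to exactly one correct address of length $x-1$. We show by induction on $x$ that $\star[\omega]=0$ for all these addresses $\omega$, and deduce the claim for row $x$ on the way.

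For $x=1$, this is the clause $\star[\varepsilon]=0$. Given the statement for $x$, go through the correct addresses $\omega$ of length $x-1$ from left to right. If $T_{x,a_x}$ is $0$ at the left end of the interval of $\omega$, then $F_x(a_x)[\omega]=0$ by (C1). So $T_{x,a_x}$ is $0$ at the right end by (C2). In the end we obtain $T_{x,a_x}[1]=0$. By Lemma~\ref{lem:pieces}, the premises of (C3) for $a_x$ lie in $F_x(a_x)[\omega]$. This gives the statement for $x+1$.
\end{proof}

We use two kinds of assignments of a cable. Each declares some elements of $Z$ \emph{marked} in each row, and some addresses \emph{cut}.
\begin{description}
\item[The idle assignment for $a_1,\dots,a_r\in\Sigma$.] The marked elements in row $x$ are those of $\mk(a_x)$. An address is cut if $\nu_i\ne\nm(a_i,y_i)$ for one of its entries.
\item[The busy assignment for $u_1,\dots,u_r\in U$.] The only marked element in row $x$ is $u_x$. An address is cut if $u_i\in P_i(y_i,\nu_i)$ for one of its entries.
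\end{description}
In both cases $z[\omega]$ gets the value $1$ if $\omega$ is cut or $z$ is marked in that row. Likewise, $T_{x,a}[\theta]$ gets the value $1$ if $F_x(a)$ contains an element marked in row $x$. All other variables stay unassigned in the idle case and get the value $0$ in the busy case. Independently of $\theta$, we thus have
\begin{equation}
\label{eq:port}
\begin{array}{ll}
\text{idle:}& T_{x,a}\text{ is unassigned if }a=a_x,\text{ and is $1$ otherwise;}\\[2pt]
\text{busy:}& T_{x,a}\text{ is $0$ if }\Phi(u_x,a)=M_x,\text{ and is $1$ otherwise.}
\end{array}
\end{equation}

\begin{lemma}
\label{lem:stable}
Every idle and every busy assignment $\kappa$ stabilizes the cable.
\end{lemma}
\begin{proof}
We first check that whenever $\kappa$ gives the value $1$ to the variable in the conclusion of a clause, it does the same to a variable in the premise. Idle assignments use only the value $1$ and busy ones are total, so this implies that $\kappa$ respects the clause.

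The variable $\star[\varepsilon]$ never gets the value $1$. In (C1), if $z[\omega]=1$, then $\omega$ is cut or $z\in F_x(a)$ is marked. So $\star[\omega]=1$ or $T_{x,a}[\theta]=1$. In (C2), if $T_{x,a}[\theta']=1$, then some $z\in F_x(a)$ is marked, and $z[\omega]=1$.

In (C3), suppose that $\omega(y,\nu)$ is cut. If $\omega$ is cut, then $\star[\omega]=1$. Otherwise the last entry is responsible. In the busy case, $u_x\in P_x(y,\nu)$ is marked. In the idle case, $\nm(a,y)\ne\nm(a_x,y)$, so $a\ne a_x$ and $Y\setminus\mk(a)$ contains a marked element.

By Lemma~\ref{lem:clause}, it remains to show that $\kappa$ stabilizes the set of sparse assignments of a scope. The restriction of $\kappa$ clearly has properties 1 and 2. For property 3, let a variable of a long guard in row $x$ have the value $1$. Then the first $x-1$ entries of the address form a cut address, or $P_x(y_x,\nu_x)$ contains a marked element. Either way the first $x$ entries form a cut address. In the idle case this uses Lemma~\ref{lem:pieces} and $F_x(a_x)\cap\mk(a_x)=\emptyset$. So all variables in later rows have the value $1$.

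Now let $\alpha$ be sparse. If $\alpha$ is total, then $\alpha\triangleright\kappa=\alpha$. Otherwise the ones of $\alpha\triangleright\kappa$ are the union of the ones of $\alpha$ and of $\kappa$, which preserves property 3. The result is total if $\kappa$ is busy, and uses only ones if $\kappa$ is idle. On each set $S\cap U[\omega]$ it consists of ones or agrees with $\kappa$. Hence it is sparse.
\end{proof}

\section{A System for One Coefficient of the Key}
\label{sec:query}

Fix an NTRU instance with key $s$, and let $hs\equiv1+pe$. A \emph{test} is a pair $(c,\gamma)$ of a position and a small integer. The key \emph{passes} the test if $s_c=\gamma$. Given a test $(c_0,\gamma_0)$, we build a system whose query is true on its database exactly if the key fails this test. The construction does not use $s$.

For a position $c$ and $u\in R/qR$, let $\pi_c(u)\in\ZZ_q^n$ have the entries $(uX^k)_c$ for $0\le k<n$. The map $\pi_c$ permutes the coefficients and changes some signs. For all $u$ we have
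\begin{equation}
\label{eq:trace}
\sum_{x=1}^r\operatorname{tr}\Phi\big(\pi_c(u)_{[x]},s_{[x]}\big)\equiv(us)_c\pmod q .
\end{equation}

The system follows a tree of \emph{states}. Each state $\tau$ has a set of tests and matrices $M^\tau_1,\dots,M^\tau_r$. The root has the single test $(c_0,\gamma_0)$ and zero matrices. A child inherits all data of its parent, except as stated below. Each inner state also has variables called \emph{hubs}.
\begin{description}
\item[Selection states.] Let $1\le x\le r$. A state at depth $x-1$ has one child for each test $(c,\gamma)$ with $c$ in block $x$, and this test is added in the child. The state has a hub $G^\tau_a$ for each $a\in\Sigma$, whose domain is the set of positions in block $x$.
\item[Choice states.] A state at depth $r$ has one child for each of its tests. This test is the \emph{chosen test} of the child and its descendants. The state has one hub $J^\tau$, whose domain is its set of tests.
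\item[Summation states.] Let $1\le i\le t$. A state at depth $r+i$ has one child for each $r$-tuple of matrices in $\ZZ_q^{j\times j}$, and these are the matrices of the child. The state has one hub $G^\tau$, whose domain is the set of small elements of $R$ that vanish outside segment $i$.
\item[Final states.] The states at depth $r+t+1$ are the leaves.
\end{description}

Each inner state $\tau$ has a \emph{distribution tree}, a full binary tree with one leaf for each child of $\tau$. The distribution tree of a final state is a single node. Every node of a distribution tree has its own port. Every edge carries a cable for $M^\tau_1,\dots,M^\tau_r$ that leads from the port of the upper node to the port of the lower node. Cables share no variables other than these ports. We write $T^\tau$ for the port at the root, and $I^{\tau'}$ for the port at the leaf that belongs to the child $\tau'$.

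The following clauses connect the distribution trees. In each of them, $\tau'$ ranges over the children of $\tau$, and $a$ over $\Sigma$.
\begin{description}
\item[Copy.] For a selection or choice state $\tau$ and every row $x$:
\[ I^{\tau'}_{x,a}=0\ \Rightarrow\ T^{\tau'}_{x,a}=0. \]
\item[Select.] For a selection state $\tau$ at depth $x-1$, the child $\tau'$ for $(c,\gamma)$, and every $a$ that has the entry $\gamma$ at position $c$ when read as block $x$:
\[ G^\tau_a=c\ \Rightarrow\ T^{\tau'}_{x,a}=0. \]
\item[Add.] For a summation state $\tau$ with chosen test $(c,\gamma)$, every row $x$, and every value $g$ of $G^\tau$ with $M^{\tau'}_x=M^\tau_x+\Phi(\pi_c(hg)_{[x]},a)$:
\[ G^\tau=g\ \land\ I^{\tau'}_{x,a}=0\ \Rightarrow\ T^{\tau'}_{x,a}=0. \]
\item[Differ.] For a summation state $\tau$ at depth $r+i$ whose chosen test $(c,\gamma)$ has $c$ in segment $i$, the hub $J$ of the choice state above $\tau$, and every value $g$ with $g_c=\gamma$:
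\[ J=(c,\gamma)\ \Rightarrow\ G^\tau\ne g. \]
\item[Finish.] For a final state $\tau$ with chosen test $(c,\gamma)$, and all $x$ and $a$ such that no small $e'$ has $\Phi(\pi_c(1+pe')_{[x]},a)=M^\tau_x$:
\[ T^\tau_{x,a}\ne0. \]
\end{description}

The selection states may look like a detour. Their task is to force the port variables with $a=s_{[x]}$ to be $0$. Unit clauses would have to do this for all $a$, and then the wrong values could not be folded away.

\begin{lemma}
\label{lem:build}
The system, its query and its database can be constructed in moderate time.
\end{lemma}
\begin{proof}
There are at most $(\beta p)^r(r+1)q^{j^2rt}=2^{O(n^{3/4}\log^2n)}$ final states. So the numbers of states and cables are moderate, and Lemma~\ref{lem:size} applies to each cable. The largest domains have at most $p^{\lceil n/t\rceil}=2^{O(L)}$ elements. Hence there are moderately many connecting clauses. Each has at most three variables and thus moderately many partial assignments. The condition in Finish involves only $\beta$ coefficients of $e'$, so it can be checked by exhaustive search.
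\end{proof}

We now define the partial assignment $\kappa$ that belongs to the key. A state is \emph{idle} if $s$ passes all its tests, and \emph{busy} otherwise. The children of a busy state are busy. The children of a choice or summation state are of the same kind as their parent.

On the cables of an idle state, $\kappa$ is the idle assignment for $s_{[1]},\dots,s_{[r]}$. On the cables of a busy state, it is the busy assignment for the blocks of a vector $u$. Up to depth $r+1$ we take $u=0$. At depth $r+1+i$, with chosen test $(c,\gamma)$, we take $u=\pi_c(h\,s^{\le i})$, where $s^{\le i}$ is the part of $s$ in the first $i$ segments. By~\eqref{eq:port}, these assignments agree on shared ports. We also use~\eqref{eq:port} to define $\kappa$ on the ports of final states. The hubs are treated as follows.
\begin{itemize}
\item At depth $x-1$ and for $a\ne s_{[x]}$, the hub $G^\tau_a$ gets the first position at which $a$ and $s_{[x]}$ differ. For $a=s_{[x]}$, it gets the first position of block $x$ if $\tau$ is busy, and is unassigned if $\tau$ is idle.
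\item In a busy state, $J^\tau$ gets a test that $s$ fails, and $G^\tau$ at depth $r+i$ gets the part of $s$ in segment $i$. In an idle state these hubs are unassigned.
\end{itemize}

\begin{lemma}
\label{lem:kappa}
The assignment $\kappa$ stabilizes the system. It is total if $s_{c_0}\ne\gamma_0$.
\end{lemma}
\begin{proof}
If $s_{c_0}\ne\gamma_0$, then all states are busy and $\kappa$ is total. By Lemmas~\ref{lem:clause} and~\ref{lem:stable}, it remains to show that $\kappa$ always respects the connecting clauses.
\begin{description}
\item[Copy and Select.] If $\tau'$ is busy, then its vector $u$ and its matrices are zero. So $T^{\tau'}_{x,a}=0$ and the clause is satisfied. Otherwise $\tau$ and $\tau'$ are both idle. For $a=s_{[x]}$, no variable of the clause is assigned. For $a\ne s_{[x]}$, the premise of Copy is false by~\eqref{eq:port}. The premise of Select is false because $a$ and $s$ both have the entry $\gamma$ at position $c$.
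\item[Add.] If $\tau$ is idle, then either no variable is assigned or $I^{\tau'}_{x,a}=1$. If $\tau$ is busy, then all variables are assigned, and the implication holds by~\eqref{eq:port} and the additivity of $\Phi$.
\item[Differ.] If $\tau$ is idle, neither hub is assigned. If $\tau$ is busy, both are, and $J=(c,\gamma)$ implies $s_c\ne\gamma$.
\item[Finish.] If $\tau$ is idle, the variable is $1$ or unassigned. If $\tau$ is busy, then $u=\pi_c(hs)=\pi_c(1+pe)$. The clause is only present if $\Phi(u_{[x]},a)\ne M^\tau_x$, so the variable is $1$.\qedhere
\end{description}
\end{proof}

\begin{lemma}
\label{lem:sound}
If $s_{c_0}=\gamma_0$, then the system has no solution.
\end{lemma}
\begin{proof}
Suppose that there is a solution. All values below refer to it. We walk down the tree through idle states, maintaining at depth $k$ that
\[ T^\tau_{x,s_{[x]}}=0\qquad\text{for all }x\le\min(k,r). \]
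This is trivial at the root. Whenever it holds at $\tau$, Lemma~\ref{lem:transmit} gives the same zeros in the port $I^{\tau'}$ for every child $\tau'$.

At a selection state of depth $x-1$, let $c$ be the value of $G^\tau_{s_{[x]}}$ and move to the child for $(c,s_c)$. This child is idle. Copy yields the invariant for the rows before $x$, and Select yields it for row $x$.

At the choice state, move to the child for the value $(c,\gamma)$ of $J^\tau$. Copy preserves the invariant. As the state is idle, we have $\gamma=s_c$.

At the summation state of depth $r+i$, let $g_i$ be the value of $G^\tau$. Move to the child with the matrices $M^\tau_x+\Phi(\pi_c(hg_i)_{[x]},s_{[x]})$. Add preserves the invariant.

The element $s'=g_1+\dots+g_t$ is small, and Differ shows that $s'_c\ne s_c$. The final state $\tau$ that we reach has $M^\tau_x=\Phi(\pi_c(hs')_{[x]},s_{[x]})$. By the invariant, it has no Finish clause for any of the pairs $x,s_{[x]}$. So for each $x$ there is a small $e'$ with
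\[ \Phi\big(\pi_c(1+pe')_{[x]},s_{[x]}\big)=\Phi\big(\pi_c(hs')_{[x]},s_{[x]}\big). \]
Different rows involve disjoint sets of coefficients of $e'$, so a single small $e'$ works for all rows. Now~\eqref{eq:trace} gives
\[ ((1+pe')s)_c\equiv(hs's)_c\equiv((1+pe)s')_c\pmod q. \]
By Lemma~\ref{lem:wrap} we get $s'_c=s_c$, a contradiction.
\end{proof}

\section{Submodular Width of the Unassigned Part}
\label{sec:width}

It remains to decompose $H_\kappa$. If $s_{c_0}\ne\gamma_0$, this hypergraph is empty. So assume that the root is idle, and fix an admissible function $b$ for $H_\kappa$.

Take the distribution trees of all idle states. For each idle child $\tau'$, identify the leaf that belongs to $\tau'$ with the root of the distribution tree of $\tau'$. This yields a tree $\Theta_1$ of maximum degree at most $3$. Each of its nodes has at most two ports, and each of its edges carries a cable. For $1\le x\le r+1$, let $\Theta_x$ be obtained by subdividing every edge into $2^{j(x-1)}$ parts. For $x\le r$, the vertices of $\Theta_x$ are the points of row $x$. At each of them, at most two variables of the form $T_{x,a}$ or $I_{x,a}$ are unassigned, and they have $a=s_{[x]}$.

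An edge $f$ of $\Theta_x$ is the interval of exactly one address $\omega_f$ of its cable that has length $x-1$ and is not cut. For $x\le r$, let $Z(f)$ be the set of unassigned variables in $Z[\omega_f]$, and let
\[ F(f)=F_x(s_{[x]})[\omega_f]\subseteq Z(f). \]
The \emph{children} of $f$ are the $2^j$ edges of $\Theta_{x+1}$ inside $f$. For a child $f'$ with $\omega_{f'}=\omega_f(y,\nu)$, put $P(f')=P_x(y,\nu)[\omega_f]$. By Lemma~\ref{lem:pieces}, these sets lie in $F(f)$, and each variable of $F(f)$ is in at least half of them.

Let $A(f)=\emptyset$ for the edges of $\Theta_1$, and $A(f')=A(f)\cup P(f')$ for a child $f'$ of $f$. For an edge $f$ of $\Theta_{r+1}$, the set $A(f)$ is a long guard, so $b(A(f))\le1$. Among the children $f'$ of each edge, fix one that maximizes $b(A(f'))$ and call it \emph{heavy}. Starting at an edge $f=f_x$ of $\Theta_x$ with $x\le r$, the heavy children form the \emph{heavy path} $f_x,f_{x+1},\dots,f_{r+1}$ of $f$. We define
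\[ W(f)=A(f)\cup F(f_x)\cup\dots\cup F(f_r). \]
This set may contain a whole set $F(f_i)$ from every row, but it is still cheap.

\begin{lemma}
\label{lem:heavy}
For every edge $f$ of $\Theta_1,\dots,\Theta_r$ we have $b(W(f))\le2$.
\end{lemma}
\begin{proof}
We begin with the standard argument for Shearer's inequality. List $F(f_i)$ as $z_1,z_2,\dots$, and put $m_k=b(\{z_k\}\mid A(f_i)\cup\{z_1,\dots,z_{k-1}\})\ge0$. These numbers sum to $b(F(f_i)\mid A(f_i))$. By submodularity, every child $f'$ of $f_i$ has
\[ b(A(f'))-b(A(f_i))\ge\sum_{z_k\in P(f')}m_k. \]
The average of the right side over all children is at least $\frac12\sum_km_k$. Hence
\[ b(F(f_i)\mid A(f_i))\le2\big(b(A(f_{i+1}))-b(A(f_i))\big). \]
Since $A(f_i)\subseteq A(f)\cup F(f_x)\cup\dots\cup F(f_{i-1})$, another use of submodularity gives
\[ b(W(f))\le b(A(f))+\sum_{i=x}^r b(F(f_i)\mid A(f_i))\le b(A(f))+2\big(1-b(A(f))\big)\le2. \qedhere \]
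\end{proof}

\begin{lemma}
\label{lem:width}
$\subw(H_\kappa)\le17$.
\end{lemma}
\begin{proof}
We construct a tree decomposition for $b$. For $2\le x\le r$, deleting the heavy edges splits $\Theta_x$ into \emph{cells}. Each edge of $\Theta_{x-1}$ has exactly one heavy child, so each cell contains exactly one vertex of $\Theta_{x-1}$. For a vertex $\theta$ of the cell, we denote this vertex by $\theta^\uparrow$. We will use the following observation twice:
\begin{quote}
$(*)$ If $\theta$ is an endpoint of a child of $f$, then $\theta^\uparrow$ is an endpoint of $f$.
\end{quote}

The decomposition has a node $(x,\theta)$ for every $x\le r$ and every vertex $\theta$ of $\Theta_x$. The nodes with $x=1$ are joined as in $\Theta_1$. For $x\ge2$, the nodes of each cell are joined as in the cell, and the cell is attached by an edge from $(x,\theta^\uparrow)$ to $(x-1,\theta^\uparrow)$. This is a tree.

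Each idle inner state has exactly one unassigned hub, and we give this hub a \emph{territory}. For a hub $G$, it is the distribution tree of the state. For a hub $J$, it is the whole subtree of $\Theta_1$ that starts at the root of that distribution tree. A point lies in at most three territories.

Let $E(x,\theta)$ be the union of the sets $W(f)$ over the at most three edges $f$ of $\Theta_x$ at $\theta$. The bag of $(x,\theta)$ consists of
\begin{itemize}
\item $E(x,\theta)$ and, if $x\ge2$, also $E(x-1,\theta^\uparrow)$;
\item the unassigned variables of the form $T_{x,a}$ or $I_{x,a}$ at $\theta$;
\item the unassigned hubs whose territory contains $\theta$.
\end{itemize}
Finally, for every edge $f$ of $\Theta_x$ with $x\le r$, we attach a leaf with the bag $Z(f)\cup A(f)$ to $(x,\theta)$, for one endpoint $\theta$ of $f$.

\begin{description}
\item[Width.] Single variables have $b$-value at most $1$. By Lemma~\ref{lem:heavy}, the bag of $(x,\theta)$ has value at most $6\cdot2+2+3=17$. The set $Z(f)$ is the trace of a short guard and $A(f)\subseteq W(f)$, so leaf bags have value at most $3$.

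\item[Every trace lies in a bag.] Every unassigned variable occurs in a bag, so only traces with at least two variables matter. The cables of busy states have empty traces. In the other cables, clauses and short guards for a cut address leave at most one variable. So consider an address $\omega_f$, where $f$ is an edge of $\Theta_x$ and $x\le r$.

For (C1) and (C2) with $a=s_{[x]}$, the trace lies in $F(f)$ together with a variable $T_{x,a}$ at an endpoint $\theta$ of $f$. It is contained in the bag of $(x,\theta)$. For other $a$, and for the short guard, the trace lies in $Z(f)$.

The trace of (C3) also lies in $Z(f)$ if $\omega_f(y,\nu)$ is cut. Otherwise $\omega_f(y,\nu)=\omega_{f'}$ for a child $f'$ of $f$. The piece in the premise is then $P(f')$, and all unassigned variables of $Y[\omega_f]$ are in $F(f)$. So the trace lies in $F(f)\cup F(f')$. By $(*)$, it is contained in the bag of $(x+1,\theta)$ for an endpoint $\theta$ of $f'$.

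For a long guard, let $\omega_f$ be the longest prefix of its address that has length less than $r$ and is not cut. Then its trace lies in $Z(f)\cup A(f)$.

A Copy, Select or Add clause involves port variables of one row at the leaf that belongs to $\tau'$, and possibly a hub of $\tau$. If $\tau$ is idle, this leaf is in the territory of its unassigned hub. If $\tau$ is busy, the trace is empty. The two hubs of a Differ clause, if unassigned, have intersecting territories.

\item[Connectedness.] Each unassigned variable $T_{x,a}$ or $I_{x,a}$ occurs in one bag, and so does each variable of $Z(f)\setminus F(f)$. A territory is a subtree of $\Theta_1$. If it contains a vertex $\theta$ of $\Theta_x$, then it contains the path from $\theta$ to $\theta^\uparrow$. So every occurrence of a hub is connected to its occurrences at the nodes with $x=1$, and these are connected.

Now let $z\in F(f)$, and call an edge $f'$ a \emph{$z$-edge} if $z\in W(f')$. Let $f^*$ be the highest edge whose heavy path contains $f$. The $z$-edges are the edges on this path from $f^*$ down to $f$, and those descendants $f'$ of $f$ with $z\in A(f')$. Hence the parent of every $z$-edge other than $f^*$ is a $z$-edge. The edge $f^*$ belongs to $\Theta_1$ or is not heavy, so the two nodes for its endpoints are adjacent.

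Consider any other node $(x,\theta)$ whose bag contains $z$. Then $z\in E(x-1,\theta^\uparrow)$, either directly or by $(*)$. So $z$ occurs in all bags of the cell of $\theta$ and in the bag of $(x-1,\theta^\uparrow)$. By induction on $x$, the node is connected to the endpoints of $f^*$ through bags that contain $z$. If the leaf for an edge $f'$ contains $z$, then $z\in W(f')$, so the neighbour of this leaf contains $z$ as well.\qedhere
\end{description}
\end{proof}

Lemma~\ref{lem:system}, together with Lemmas~\ref{lem:build}, \ref{lem:kappa}, \ref{lem:sound} and~\ref{lem:width}, now yields our reduction. It holds without any hardness assumption.

\begin{theorem}
\label{thm:main}
There is a deterministic algorithm that takes an NTRU instance $(n,p,q,h)$ with sufficiently large $n$ and a test $(c_0,\gamma_0)$, runs in time $2^{O(n\log p/\log n)}$, and outputs a Boolean CQ $Q$, a database $\DB$ and a number $k$ with the following properties. Here $s$ is the key of the instance.
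\begin{itemize}
\item $\ssubw(Q)\le18$.
\item $Q$ is true on $\DB$ iff $s_{c_0}\ne\gamma_0$.
\item $\Core(Q)$ has exactly $k$ variables iff $s_{c_0}\ne\gamma_0$.
\end{itemize}
\end{theorem}

\section{Conclusion \& Future Work}
\label{sec:conclusion}

We have shown that a query can have a core of constant submodular width whose size reveals a coefficient of an NTRU key. Applying Theorem~\ref{thm:main} to all $np$ tests determines the whole key. For $p=3$, the resulting inputs have size $N\le2^{O(n/\log n)}$, so that $\log\log N\le\log n$. This gives the following bounds.

\begin{corollary}
\label{cor:main}
Let $\mathcal Q$ be the class of Boolean CQs of semantic submodular width at most $18$. Consider the problems of evaluating the queries in $\mathcal Q$ and of computing their cores, on inputs of size $N$.
\begin{enumerate}
\item If either problem is solvable in polynomial time, then the key of every NTRU instance can be found in time $2^{O(n\log p/\log n)}$. For ternary instances this is $2^{O(n/\log n)}$.
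\item If either problem is solvable in time $N^{O((\log\log N)^{1-\epsilon})}$ for some $0<\epsilon<1$, then ternary keys can be found in time $2^{O(n/(\log n)^{\epsilon})}$.
\end{enumerate}
In particular, if ternary keys cannot be found in time $2^{O(n/\log n)}$, then evaluation for $\mathcal Q$ is fixed-parameter tractable but not possible in polynomial time.
\end{corollary}

Under this assumption, Grohe's coincidence of FPT and polynomial time does not extend to arbitrary classes of CQs of unbounded arity. Moreover, no polynomial-time algorithm does for submodular width what the pebble games of~\cite{dkv,cd} do for treewidth and generalized hypertree width. The assumption can be replaced by its randomized or quantum version to exclude randomized or quantum algorithms, since the reduction is deterministic.

Our lower bound is only slightly superpolynomial. The bottleneck is the set $Y$. A long guard must permit arbitrary unions of marks, which keeps $Y$ small and limits the saving in the exponent to a factor of $\log n$. It would be interesting to know whether a larger saving is possible. We have also made no attempt to optimize the constant $18$.

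A second question is whether NTRU can be replaced by a more general assumption. The proof depends on a secret that certifies its own uniqueness, because the same secret has to define both the endomorphism and the refutation. We do not know how to obtain such a secret from general lattice problems or from ETH.

\begin{thebibliography}{99}

\bibitem{aw}
S.~Aaronson and A.~Wigderson.
Algebrization: A new barrier in complexity theory.
\emph{ACM Trans. Comput. Theory}, 1(1), 2009.

\bibitem{acg}
N.~Arteche, G.~Carenini, and M.~Gray.
Quantum automating TC$^0$-Frege is LWE-hard.
ECCC Report TR24-029, 2024.

\bibitem{bpr}
P.~Barcel\'o, A.~Pieris, and M.~Romero.
Semantic optimization in tractable classes of conjunctive queries.
\emph{SIGMOD Record}, 46(2), 2017.

\bibitem{cm}
A.~K. Chandra and P.~M. Merlin.
Optimal implementation of conjunctive queries in relational data bases.
In \emph{Proc. STOC}, 1977.

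\bibitem{chen}
H.~Chen.
On the complexity of existential positive queries.
\emph{ACM Trans. Comput. Log.}, 15(1), 2014.

\bibitem{cd}
H.~Chen and V.~Dalmau.
Beyond hypertree width: Decomposition methods without decompositions.
In \emph{Proc. CP}, 2005.

\bibitem{cglp}
H.~Chen, G.~Gottlob, M.~Lanzinger, and R.~Pichler.
Semantic width and the fixed-parameter tractability of constraint satisfaction problems.
In \emph{Proc. IJCAI}, 2020. arXiv:2007.14169.

\bibitem{dkv}
V.~Dalmau, P.~G. Kolaitis, and M.~Y. Vardi.
Constraint satisfaction, bounded treewidth, and finite-variable logics.
In \emph{Proc. CP}, 2002.

\bibitem{dvw}
L.~Ducas and W.~van Woerden.
NTRU fatigue: How stretched is overstretched?
In \emph{Proc. ASIACRYPT}, 2021.

\bibitem{freivalds}
R.~Freivalds.
Probabilistic machines can use less running time.
In \emph{Proc. IFIP Congress}, 1977.

\bibitem{glp}
G.~Gottlob, M.~Lanzinger, and R.~Pichler.
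Semantic width of conjunctive queries and constraint satisfaction problems.
arXiv:1812.04329, 2018.

\bibitem{grohe}
M.~Grohe.
The complexity of homomorphism and constraint satisfaction problems seen from the other side.
\emph{J. ACM}, 54(1), 2007.

\bibitem{hps}
J.~Hoffstein, J.~Pipher, and J.~H. Silverman.
NTRU: A ring-based public key cryptosystem.
In \emph{Proc. ANTS}, 1998.

\bibitem{hs}
J.~Hoffstein and J.~H. Silverman.
Optimizations for NTRU.
In \emph{Public-Key Cryptography and Computational Number Theory}. De Gruyter, 2001.

\bibitem{kf}
P.~Kirchner and P.-A. Fouque.
An improved BKW algorithm for LWE with applications to cryptography and lattices.
In \emph{Proc. CRYPTO}, 2015.

\bibitem{kp}
J.~Kraj\'i\v{c}ek and P.~Pudl\'ak.
Some consequences of cryptographical conjectures for $S^1_2$ and EF.
\emph{Inf. Comput.}, 140(1), 1998.

\bibitem{lanzinger}
M.~Lanzinger.
FPT iff PTIME for homomorphism problems on sparse-incidence and bounded-independence patterns.
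arXiv:2609.21840, 2026.

\bibitem{marx11}
D.~Marx.
Tractable structures for constraint satisfaction with truth tables.
\emph{Theory Comput. Syst.}, 48(3), 2011.

\bibitem{marx13}
D.~Marx.
Tractable hypergraph properties for constraint satisfaction and conjunctive queries.
\emph{J. ACM}, 60(6), 2013.

\bibitem{ms}
B.~Monien and E.~Speckenmeyer.
Solving satisfiability in less than $2^n$ steps.
\emph{Discrete Appl. Math.}, 10(3), 1985.

\end{thebibliography}
\end{document}
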